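# Measured Intrinsic Dimension without a Manifold: Growth Law and Minimax Theory for Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of deep nonparametric regression express sample complexity through an intrinsic dimension, and experiments measure this dimension with the nearest-neighbor estimator of Levina and Bickel. The measured value grows with the sample size, which the consistency theory for manifolds does not explain. We analyze the estimator under every log-concave design, with constants independent of the ambient dimension and the sample size. We prove that the measured dimension is nondecreasing in the sample size up to a universal factor, that it is bounded on both sides by an explicit function of the covariance spectrum, and that its harmonic mean over sample sizes is the effective Minkowski dimension.

Under a doubling condition on the spectrum, it also determines the minimax risk of $\beta$-Hölder regression, $\beta\le1$. This risk has exact order $\min_m\{(t_m/D_m)^{2\beta}+m/n\}$, where $t_m$ and $D_m$ are the neighbor distance and the dimension measured on $m$ unlabeled points. For Gaussian designs we find the exact asymptotics of the estimator. For example, eigenvalues proportional to $i^{-2\omega}$ produce the dimension $2\log n/(2\omega-1)$.

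## 1 Introduction

Deep networks learn from images with tens of thousands of pixels using about a million examples. Classical theory does not predict this, since the minimax rate for $\beta$-Hölder regression in $\mathbb R^d$ is $n^{-2\beta/(2\beta+d)}$ (Stone, 1982).

The usual explanation replaces $d$ by the dimension of a manifold (Chen et al., 2022) or by the Minkowski dimension of the support (Nakada and Imaizumi, 2020). Zhang et al. (2023) dropped the requirement of a low-dimensional support. Their *effective Minkowski dimension* is computed from a cover of a high-probability set at finite resolution, and for anisotropic Gaussian designs it grows with $n$.

The empirical support for these theories rests largely on the estimator of Levina and Bickel (2004). It gives dimensions between 26 and 43 for ImageNet (Pope et al., 2021), and nearest-neighbor estimates are used to predict neural scaling laws (Sharma and Kaplan, 2022; Havrilla and Liao, 2024). Zhang et al. (2023) observed that the estimate increases with the sample size and took this as evidence for their theory.

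The available guarantees, however, concern a fixed manifold as $n\to\infty$ (Penrose and Yukich, 2013). In high dimension such estimators are known to be strongly biased (Eckmann and Ruelle, 1992; Schulte and Rügamer, 2026). This leaves three questions. Why does the measured dimension grow? Is it the dimension that appears in the theory? Does it determine how hard the regression problem is?

We answer these questions for log-concave designs, with no manifold and no independence assumption.

1. The measured dimension never falls by more than a universal factor as the sample grows. Its size is controlled on both sides by the covariance spectrum.
2. It is not the effective Minkowski dimension. The latter is its harmonic mean over all smaller sample sizes.
3. Under a doubling condition on the spectrum, the curve of measured dimensions determines the minimax risk up to a constant factor.

For the two Gaussian designs of Zhang et al. (2023) we obtain exact constants. The measured dimension is asymptotically twice the effective Minkowski dimension under exponential eigenvalue decay, and $\log\log n$ times it under polynomial decay.

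The main difficulty is that the inverse of the measured dimension is a *derivative* of the mean log neighbor distance. Estimates of that distance up to constants do not control a derivative, and atypical points can dominate the mean. We handle both problems by showing that the neighbor distance is jointly convex in the log sample size and the log quantile level.

Section 2 gives the definitions, Section 3 the main theorems, and Section 4 the Gaussian case. Section 5 proves the two main theorems and Section 6 discusses related work. The appendices contain the remaining proofs.

**Notations.** $|x|$ is the Euclidean norm and $B(x,u)$ is a closed ball. We write $\log_+=\max(\log,0)$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal unless a dependence is stated. They never depend on $d$ or $n$.

## 2 Background

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$, with independent $x_i\sim P$ and $\varepsilon_i\sim N(0,1)$. For $\beta\in(0,1]$, let $\mathcal H^\beta$ be the set of functions with $|f|\le1$ and $|f(x)-f(x')|\le|x-x'|^\beta$. The minimax risk under the design $P$ is

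$$\mathcal R_n=\inf_{\hat f}\sup_{f^*\in\mathcal H^\beta}\mathbb E\|\hat f-f^*\|_{L^2(P)}^2 .$$

For $\tau\in(0,1)$, let $r(N;\tau)$ be the least radius at which $N$ balls cover probability $1-\tau$. The effective Minkowski dimension at this resolution is

$$p(N;\tau)=\frac{\log N}{\log(1/r(N;\tau))}.$$

Zhang et al. (2023) use $\ell_\infty$ balls. We use Euclidean balls, as the experiments do, and return to other norms in Theorem 5.

**Definition 1 (Measured dimension).** Fix $k\ge2$ and draw $x_0,\dots,x_n$ from $P$. Let $T_j(i)$ be the distance from $x_i$ to its $j$-th nearest neighbor among the other $n$ points. The Levina–Bickel estimator, pooled as in MacKay and Ghahramani (2005), is

$$\frac1{\hat D_n}=\frac1{(n+1)(k-1)}\sum_{i=0}^n\sum_{j<k}\log\frac{T_k(i)}{T_j(i)} .$$

The *measured dimension* $D_n$ and the *neighbor distance* $t_n$ are given by

$$\frac1{D_n}=\mathbb E\frac1{\hat D_n},\qquad \log t_n=\frac1{k-1}\sum_{j<k}\mathbb E\log T_j(0).$$

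**Assumption 1.** $P$ has a log-concave density on $\mathbb R^d$. It is centered, and its covariance has eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$ with sum $1$.

The second sentence is only a normalization. Examples include all nondegenerate Gaussian laws and all uniform laws on convex bodies. We work in the eigenbasis of the covariance.

**Definition 2 (Spectral dimension).** For $0<r\le1$, let $w\in(0,\gamma_1]$ solve $\sum_i\min(\gamma_i,w)=r^2$. Set

$$L(r)=\frac12\sum_i\log_+\frac{\gamma_i}w,\qquad q(r)=\frac{r^2}{w}=\sum_i\min\Big(\frac{\gamma_i}w,1\Big).$$

Put $q(r)=1$ for $r>1$. For $\ell\ge0$, define $r_\ell$ by $L(r_\ell)=\ell$.

Here $L$ is Shannon's rate-distortion function of the Gaussian with the same covariance. The function $q$ is nonincreasing, and differentiation gives

$$-\frac{dL}{d\log r}=q(r)\ge1 .\tag{1}$$

In particular, $\ell\mapsto\log r_\ell$ is convex and 1-Lipschitz.

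Some of our results use a doubling condition.

**Assumption 2.** There is a constant $A$ such that $q(r/2)\le Aq(r)$ for all $r>0$.

It holds, with $A$ independent of $d$, if $\gamma_j\le B(i/j)^a\gamma_i$ for all $i\le j$ and some $B$ and $a>1$ (Appendix B).

## 3 Dimension and Generalization Theory

The first theorem makes no assumption on the spectrum.

**Theorem 1 (Measured dimension of log-concave designs).** Suppose Assumption 1 holds and $n\ge2k$.

(a) $D_{n'}\ge cD_n$ for every $n'\ge n$.

(b) $t_n\asymp r_{\log(n/k)}$, and $\;c\,q(Ct_n)\le D_n\le C\,q(t_n/C)$.

(c) For $N=\lfloor n/k\rfloor$ and $\tau\in(0,1)$,

$$\bigg|\frac{\log N}{p(N;\tau)}-\sum_{m=2k+1}^n\frac1{mD_m}\bigg|\le C_\tau .$$

**Growth follows from log-concavity.** By (a), a substantial drop in the measured dimension rules out log-concavity. By (b), an unbounded rise needs no explanation beyond the spectrum. Under Assumption 2, (b) reads $D_n\asymp_A q(t_n)$.

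**The two dimensions differ.** The weights $1/m$ in (c) sum to $\log N+O(1)$. So $p$ is a harmonic mean of the measured dimensions, and it can be much smaller than the latest one.

**A low value does not certify nonlinear structure.** The bound $t_n\lesssim r_{\log(n/k)}$ holds for every design with the given covariance, as the proof shows. Log-concave designs attain it. They are as high-dimensional as their covariance allows, yet they can have small measured dimension.

We next turn to regression.

**Theorem 2 (Minimax risk).** Under Assumption 1, there is a universal $K$ such that for all $n\ge1$ and $r\in(0,1]$,

$$\min\bigg\{\Big(\frac r{q(r/K)}\Big)^{2\beta},\frac{e^{L(r)}}n\bigg\}\lesssim\mathcal R_n\lesssim\Big(\frac r{q(Kr)}\Big)^{2\beta}+\frac{e^{L(r)}}n .\tag{2}$$

If Assumption 2 also holds, then, with constants depending only on $A$ and $k$,

$$\mathcal R_n\asymp\min_{m\ge2k}\bigg\{\Big(\frac{t_m}{D_m}\Big)^{2\beta}+\frac mn\bigg\},\qquad t_m\asymp\exp\Big(-\sum_{j=2k+1}^m\frac1{jD_j}\Big).\tag{3}$$

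Thus the curve $m\mapsto D_m$ alone determines the minimax risk. If it is constant, (3) gives the familiar exponent $2\beta/(2\beta+D)$. Covering arguments, such as those used for ReLU networks, give the bias $t_m^\beta$. The optimal bias is smaller by the factor $D_m^\beta$.

The curve can be estimated from one unlabeled sample, even with $k=2$.

**Theorem 3 (Concentration).** Under Assumptions 1 and 2, for $n\ge2k$,

$$\mathbb E\big(D_n/\hat D_n-1\big)^2\le C_{A,k}\,t_n^{\,c}.$$

## 4 Application to Gaussian Random Design

For a Gaussian design, let $v>0$ solve

$$\frac12\sum_i\Big[\log(1+v\gamma_i)-\frac{v\gamma_i}{(1+v\gamma_i)^2}\Big]=\log n,\qquad\text{and set}\qquad D_n^*=\sum_i\Big[1-\frac1{(1+v\gamma_i)^2}\Big].$$

The quantity $D_n^*$ is strictly increasing in $n$.

**Theorem 4 (Exact asymptotics).** Fix $A$ and $k$. Consider any sequence of sample sizes and Gaussian designs satisfying Assumptions 1 and 2 with $D_n^*\to\infty$. Then $D_n/D_n^*\to1$, and $\hat D_n/D_n^*\to1$ in probability.

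The table gives the consequences for the two decay laws of Zhang et al. (2023), when $n\to\infty$ and $d/\log n\to\infty$.

| | $\gamma_i\propto e^{-2\theta i}$ | $\gamma_i\propto i^{-2\omega}$, $\omega>1/2$ |
|---|---|---|
| $\hat D_n\sim$ | $\sqrt{2\log n/\theta}$ | $\dfrac{2\log n}{2\omega-1}$ |
| $p(n;\tau)\sim$ | $\sqrt{\log n/(2\theta)}$ | $\dfrac{2\log n}{(2\omega-1)\log\log n}$ |
| $\mathcal R_n\asymp$ | $(\log n)^{-\beta/2}e^{-2\beta\sqrt{2\theta\log n}}$ | $(\log n)^{-\beta(2\omega+1)}$ |

The last two rows hold for every log-concave design with these spectra, and so does the first up to constants. The constants depend on $\theta$ or $\omega$.

A common rule predicts the local exponent of the learning curve as $2\beta/(2\beta+\hat D_n)$. Under exponential decay, integrating this rule gives the correct leading term of $\log\mathcal R_n$. Under polynomial decay it gives $(\log n)^{-\beta(2\omega-1)+o(1)}$, which has the wrong exponent. The discrepancy is the factor $D_m^{2\beta}$ in (3).

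For Gaussian designs, the growth law does not rely on Euclidean geometry.

**Theorem 5 (Arbitrary norms).** Let $X\sim P$ be a centered nondegenerate Gaussian. Measure all distances in a norm with $\mathbb E\|X\|=1$. Then parts (a) and (c) of Theorem 1 hold, with constants independent of the norm.

## 5 Proof of the Main Results

We use five known facts about log-concave distributions.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density on $\mathbb R^m$ with covariance $S$ is at most $C^m(\det S)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2025).
- **(F3)** In any norm, $1-P(B(x,\lambda u))\le(1-P(B(x,u)))^{(\lambda+1)/2}$ for $\lambda\ge1$ (Lovász and Simonovits, 1993; Guédon, 1999).
- **(F4)** If $Y$ is centered and log-concave, with covariance at most $I$ and $\mathbb E|Y|^2=q\ge1$, then $\mathbb P(|Y|>\lambda\sqrt q)\le e^{-c\lambda\sqrt q}$ for $\lambda\ge\lambda_0$, where $\lambda_0\ge1$ is universal (Paouris, 2006; Adamczak et al., 2014).
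- **(F5)** The semigroup $H_t$ of the Dirichlet form $\int|\nabla f|^2dP$ satisfies $(H_tf(x))^2\le H_t(f^2)(y)\,e^{|x-y|^2/(2t)}$ on the support of $P$ (Wang, 1997; see Li, 2016, for nonsmooth densities).

### 5.1 Proof of Theorem 1

For $\ell>0$ and $X\sim P$, define

$$\rho_x(\ell)=\min\{u:P(B(x,u))\ge e^{-\ell}\},\qquad g(\ell)=\mathbb E\log\rho_X(\ell),\qquad R(\ell)=\inf_x\rho_x(\ell).$$

We first estimate $g$, then its derivative, and finally express $D_n$ through that derivative.

**Step 1. Upper bound on the radius.** Fix $\ell\ge0$, and let $w,q$ correspond to $r=r_\ell$. Put

$$\|x\|_*^2=\frac1q\sum_i\frac{x_i^2}{\max(\gamma_i,w)},\qquad\text{so that}\qquad\mathbb E\|X\|_*^2=1 .$$

**Lemma 1.** For $u\ge1$, the ellipsoid $\{\|x\|_*\le\lambda\}$ is covered by at most $\max(1,e^\ell/u)$ balls of radius $5\lambda ur$. Consequently, even without log-concavity,

$$\mathbb P\big(\rho_X(\ell)>10\lambda^3r_\ell\big)\le2\lambda^{-2}\qquad\text{whenever }\lambda^{-2}\le1-e^{-\ell}.\tag{4}$$

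*Proof.* For the cover, take $\lambda=1$ by scaling. The semi-axes $a_i$ satisfy $a_i\ge r$ and $\prod_i(a_i/r)=e^\ell$. Let $I=\{i:a_i>2ur\}$. On the ellipsoid, the coordinates outside $I$ have norm at most $2ur$, so one ball suffices if $I$ is empty.

Otherwise take a maximal $4ur$-separated subset of the projected ellipsoid $\mathcal E_I$. The open balls of radius $2ur$ around its points are disjoint and lie in $2\mathcal E_I$. By volume there are at most $\prod_{i\in I}a_i/(ur)\le e^\ell/u$ points. They give a cover of radius $\sqrt{20}\,ur$.

For (4), take $u=\lambda^2$ and turn the cover into a partition. The ellipsoid misses probability at most $\lambda^{-2}$. A point in a cell of mass at least $e^{-\ell}$ has $\rho_x(\ell)\le10\lambda^3r$. If $e^\ell\ge u$, the lighter cells have total mass at most $1/u$. If $e^\ell<u$, the only cell has mass at least $1-\lambda^{-2}\ge e^{-\ell}$. ∎

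**Step 2. Lower bound on the radius.**

**Lemma 2.** $P(B(x,cr_\ell))<e^{-\ell}$ for all $x$ and all $\ell\ge0$.

*Proof.* Let $I_0=\{i:\gamma_i>w\}$ and $I_j=\{i:2^{-j}w<\gamma_i\le2^{1-j}w\}$ for $j\ge1$. With $Y=X-x$,

$$|Y|^2=\sum_{j\ge1}2^{-j}\big(|Y_{I_0}|^2+2^j|Y_{I_j}|^2\big).$$

Apply (F2) to the marginal on $I_0\cup I_j$ and evaluate the Gaussian integral. For $v>0$ this gives

$$\mathbb E\,e^{-v(|Y_{I_0}|^2+2^j|Y_{I_j}|^2)}\le e^{-\ell}\Big(\frac{C_1}{vw}\Big)^{(|I_0|+|I_j|)/2}.$$

Choose $vw=e^8C_1$ and note that $|I_0|+\sum_j2^{-j}|I_j|\ge q/2$. Hölder's inequality with weights $2^{-j}$ yields $\mathbb Ee^{-v|Y|^2}\le e^{-\ell-2q}$. Hence $\mathbb P(|Y|^2\le q/v)\le e^{-\ell-q}$, and $q/v=r_\ell^2/(e^8C_1)$. ∎

Lemmas 1 and 2 give

$$cr_\ell\le R(\ell)\le e^{g(\ell)}\le Cr_\ell\qquad(\ell\ge1).\tag{5}$$

For $\ell\le2$ and any $y$, (F3) gives $\mathbb E|X-y|\lesssim\rho_y(\ell)$ and $\rho_y(\ell/2)\lesssim\rho_y(\ell)$. Also $\rho_X(\ell)\le\rho_y(\ell)+|X-y|$. Therefore

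$$g(\ell)=\log R(\ell)+O(1)\quad(\ell>0),\qquad R(\ell/2)\lesssim R(\ell)\quad(\ell\le2).\tag{6}$$

**Step 3. Joint convexity.** By (F1), $P(B(x,u))$ is log-concave in $(x,u)$. So $\{(x,\ell,u):\rho_x(\ell)\le u\}$ is convex. In particular, $\rho_x$ and $R$ are convex functions of $\ell$.

By (F1) again, $\mathbb P(\rho_X(\ell)\le u)$ is log-concave in $(\ell,u)$. Hence the quantile

$$Q(\ell,a)=\min\{u:\mathbb P(\rho_X(\ell)\le u)\ge e^{-a}\}$$

is jointly convex on $(0,\infty)^2$ and nonincreasing in each variable. By (6) and Markov's inequality applied to $\log(\rho_X/R)$, we have $Q(\ell,a)\asymp R(\ell)$ for $a\ge1$.

Since $g(\ell)=\int_0^\infty\log Q(\ell,a)\,e^{-a}da$, Tonelli's theorem shows that $g$ is locally absolutely continuous, with

$$s(\ell):=-g'(\ell)=\int_0^\infty\frac{|\partial_\ell Q(\ell,a)|}{Q(\ell,a)}\,e^{-a}\,da .\tag{7}$$

In statements about $s$ we discard a null set of $\ell$, so that $Q$ is differentiable at $(\ell,a)$ for almost every $a$.

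**Lemma 3.** If $\ell_0<\ell$, then $R(\ell)s(\ell)\lesssim R(\ell_0)s(\ell_0)$.

*Proof.* Let $h=\ell-\ell_0$ and $M=R(\ell_0)/R(\ell)\ge1$. By (7), some $b\in[1,2]$ satisfies $|\partial_\ell Q(\ell_0,b)|\lesssim R(\ell_0)s(\ell_0)$. Put $u_0=Q(\ell_0,b)$. The tangent plane at $(\ell,a)$, evaluated at $(\ell_0,a')$, gives

$$h|\partial_\ell Q(\ell,a)|\le Q(\ell_0,a')-Q(\ell,a)+(a'-a)|\partial_aQ(\ell,a)| .\tag{8}$$

We split the integral (7) into three ranges.

*Range $a\ge b$.* Here $|\partial_\ell Q(\ell,a)|\le|\partial_\ell Q(\ell_0,a)|$ and $Q(\ell,a)\gtrsim Q(\ell_0,a)/M$. The contribution is at most $CMs(\ell_0)$.

*Range $a<b$ with $Q(\ell,a)\le u_0$.* Let $\delta=u_0-Q(\ell,b)$. Convexity gives $\delta\le h|\partial_\ell Q(\ell_0,b)|$. The range has length at most 2, and on it $Q(\ell,\cdot)$ is monotone with values in $[u_0-\delta,u_0]$. Integrating (8) with $a'=b$ gives $h\int|\partial_\ell Q|\,da\le4\delta$. The contribution is at most $4\delta/(hR(\ell))\lesssim Ms(\ell_0)$.

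*Range $Q(\ell,a)>u_0$.* Match $a$ with the unique $a'\in[a,b)$ such that $Q(\ell_0,a')=Q(\ell,a)=:u$. By convexity, $\partial_aQ$ is nonzero at both points. Inequality (8), and the same inequality with the two points exchanged, give

$$\frac{|\partial_\ell Q(\ell,a)|}{|\partial_aQ(\ell,a)|}\le\frac{a'-a}h\le\frac{|\partial_\ell Q(\ell_0,a')|}{|\partial_aQ(\ell_0,a')|}.$$

Integrate against $du/u$, and change variables to $a$ on the left and to $a'$ on the right. The contribution is at most

$$\int_0^b\frac{|\partial_\ell Q(\ell_0,a')|}{Q(\ell_0,a')}\,da'\le e^2s(\ell_0).\qquad∎$$

**Step 4. Bounds on the slope.** Suppose $\ell_0<\ell_1$ and $M=R(\ell_0)/R(\ell_1)$ is bounded by a universal constant. By (6), $\int_{\ell_0}^{\ell_1}s=\log M+O(1)$. By Lemma 3, $s(\ell_1)\lesssim s\lesssim s(\ell_0)$ on this interval. So $s(\ell_1)\lesssim1/(\ell_1-\ell_0)$. If $M$ also exceeds a suitable universal constant, then $s(\ell_0)\gtrsim1/(\ell_1-\ell_0)$.

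Apply this to the intervals $[\ell-\min(1,\ell/2),\ell]$, $[L(er_\ell),\ell]$ and $[\ell,L(r_\ell/K)]$, with $K$ a large universal constant. Using (1), (5) and (6), we obtain

$$s(\ell)\lesssim1+1/\ell\qquad\text{for all }\ell>0,\tag{9}$$

$$s(\ell)\lesssim1/q(er_\ell)\qquad\text{if }er_\ell\le r_1,\tag{10}$$

$$s(\ell)\gtrsim1/q(r_\ell/K)\qquad\text{if }\ell\ge1.\tag{11}$$

We claim that

$$s(\ell)\lesssim s(\ell_0)\qquad\text{whenever }\ell_0<\ell.\tag{12}$$

Suppose first that $\ell_0\ge1$. If $r_{\ell_0}\le eKr_\ell$, use Lemma 3. Otherwise $q(er_\ell)\ge q(r_{\ell_0}/K)$, and (10) and (11) apply.

Suppose next that $\ell\le2$. If $R(\ell_0)\le KR(\ell)$, use Lemma 3. Otherwise $R$ falls by the factor $K$ on an initial part of $[\ell_0,\ell]$, so $s(\ell_0)\gtrsim1/\ell\gtrsim s(\ell)$.

The remaining case follows by passing through a point of $[1,2]$.

**Step 5. From the slope to the estimator.** Let $E_1\ge\dots\ge E_n$ be the ordered values of $n$ standard exponentials, independent of $X$. By the quantile transform, the neighbor distances of $X$ have the joint law of $(\rho_X(E_j))_j$. Given $E_k$, the $k-1$ larger values are $E_k$ plus independent standard exponentials.

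Let $\xi_0,\xi_1,\dots$ be further independent standard exponentials, and put $W_n=\xi_0+\sum_{j=k}^n\xi_j/j$. This has the law of $E_k+\xi_0$. Therefore

$$\log t_n=\mathbb Eg(W_n),\qquad\frac1{D_n}=\mathbb E[g(E_k)-g(E_k+\xi_0)]=\mathbb Es(W_n).\tag{13}$$

*Part (a).* Since $W_n\le W_{n'}$, this follows from (12) and (13).

*Part (b).* Put $\ell_n=\log(n/k)$ and $r=r_{\ell_n}$. Then $\mathbb E(W_n-\ell_n)^2\lesssim1$. Since $W_n\ge(2k)^{-1}\sum_{j=k}^{2k}\xi_j$, we also have $\mathbb EW_n^{-2}\le8$. By (1), (5) and (6),

$$|g(\ell)-\log r|\lesssim1+|\ell-\ell_n|+\log_+(1/\ell).$$

Hence $t_n\asymp r$. The upper bound here also follows from (1) and (4) alone, so it holds for every design.

With probability at least $c$ we have $1\le W_n\le\ell_n+C$. So (11) gives $1/D_n\gtrsim1/q(r/C)$.

For the reverse bound, put $q_-=q(e^3r)$. If $e^3r>1$, then $q_-=1$ and (9) suffices. Otherwise, on the event $W_n\ge\ell_n-q_-$, (1) gives $r_{W_n}\le er$, and (10) gives $s(W_n)\lesssim1/q_-$. The complementary event has probability $O(q_-^{-2})$. By (9) and Cauchy–Schwarz, it also contributes $O(1/q_-)$.

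*Part (c).* Delete one of the $n$ candidate neighbors at random. Then $T_j$ becomes $T_{j+1}$ with probability $j/n$ and is otherwise unchanged. Summation by parts gives the exact identity

$$\log t_{n-1}-\log t_n=\frac1{k-1}\sum_{j<k}\frac jn\,\mathbb E\log\frac{T_{j+1}}{T_j}=\frac1{nD_n}.\tag{14}$$

Since $t_{2k}\asymp1$, it remains to show that $r(N;\tau)\asymp_\tau t_n$.

Among $N$ balls covering probability $1-\tau$, one has mass at least $(1-\tau)/N$. Thus $r(N;\tau)\ge R(\log(N/(1-\tau)))\gtrsim_\tau t_n$.

Conversely, by (6), the set $\{x:\rho_x(\log N)\le u\}$ has probability at least $1-\tau$ for $u=C_\tau t_n$. A subset of it with pairwise distances greater than $2u$ has at most $N$ points, because the balls of radius $u$ around them are disjoint and have mass at least $1/N$. A maximal such subset shows that $r(N;\tau)\le2u$. ∎

### 5.2 Proof of Theorem 2

Fix $r=r_\ell$, and put $q=q(r)$ and $\epsilon=r/q$. We first show that

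$$\mathcal R_n\lesssim\epsilon^{2\beta}+e^{\ell+20\lambda_0q}/n .\tag{15}$$

We use separate estimators on $S=\{\|x\|_*\le\lambda_0\}$ and on its complement.

**Step 1. Estimation on $S$.** Write $H_t=e^{-t\mathcal L}$, and let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,\epsilon^{-2}]$. For $f\in\mathcal H^\beta$, the function

$$f_\epsilon(x)=\inf_y\{f(y)+\epsilon^{\beta-1}|x-y|\}$$

is $\epsilon^{\beta-1}$-Lipschitz and uniformly within $\epsilon^\beta$ of $f$. So, in $L^2(P)$,

$$\|f-\Pi f\|\le\epsilon^\beta+\epsilon\|\nabla f_\epsilon\|\le2\epsilon^\beta .$$

For $h\in L^2(P)$, apply (F5) to $e^{t\mathcal L}\Pi h$, average over $y\in B(x,u)$, and take $t=u\epsilon/2$. This gives

$$|\Pi h(x)|^2\le\frac{e^{2u/\epsilon}}{P(B(x,u))}\|h\|^2 .$$

Hence $\Pi h(x)=\langle\kappa_x,h\rangle$ for a kernel with $\|\kappa_x\|^2\le e^{2u/\epsilon}/P(B(x,u))$.

Take $u=10\lambda_0r$. Lemma 1 partitions $S$ into at most $e^\ell$ cells of diameter at most $u$. Each cell contributes at most 1 to $\int_SP(B(x,u))^{-1}dP(x)$. Thus

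$$\int_S\|\kappa_x\|^2dP(x)\le e^{\ell+20\lambda_0q}.$$

The estimator $n^{-1}\sum_iy_i\kappa_x(x_i)$ has mean $\Pi f^*(x)$ and variance at most $2\|\kappa_x\|^2/n$. Its risk on $S$ therefore satisfies (15).

**Step 2. Estimation outside $S$.** For each $j\ge1$ with $2^j\le e^\ell$, Lemma 1 partitions the shell $\{2^{j-1}\lambda_0<\|x\|_*\le2^j\lambda_0\}$ into at most $2^{-j}e^\ell$ cells of diameter $O(4^jr)$. Treat the rest of $S^c$ as one cell. On that cell, $|x|\le re^\ell\|x\|_*\lesssim r\|x\|_*^2$.

So $f^*$ is within $C(r\|x\|_*^2)^\beta$ of a function that is constant on each cell. Estimate the mean of $f^*$ on a cell $G$ by $(nP(G))^{-1}\sum_iy_i\mathbf 1_G(x_i)$. The integrated variance is $O(e^\ell/n)$. By (F4), the squared bias is at most

$$Cr^{2\beta}\,\mathbb E\big[\|X\|_*^4;\,X\notin S\big]\lesssim r^{2\beta}e^{-c\sqrt q}\lesssim\epsilon^{2\beta}.$$

This proves (15).

Now take $\log K\ge20\lambda_0$. If $Kr\le1$, apply (15) at radius $Kr$, and note that $L(Kr)+20\lambda_0q(Kr)\le L(r)$ by (1). If $Kr>1$, use the zero estimator. This proves the upper bound in (2).

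**Step 3. Many separated sets.** Let $K_1\ge e$ be a large constant, and now put $\ell=L(r/K_1)\ge1$. Draw $\lceil e^\ell\rceil$ centers from $P$. An independent $X\sim P$ has distances $T_j=\rho_X(E_j)$ to its nearest centers.

With probability at least $c$, we have $E_2\in[\ell,\ell+1]$ and $E_1\in[\ell+2,\ell+3]$. Let $\ell'=L(r_\ell/K_2)$, with $K_2$ a large constant. By (4) and Lemma 2, independently and with probability at least $1/2$,

$$\rho_X(\ell)\le Cr_\ell\qquad\text{and}\qquad\rho_X(\ell')\le\rho_X(\ell+3)/2 .$$

On both events, convexity and $\ell'-\ell\le q(r_{\ell'})\log K_2$ give

$$T_2-T_1\ge\frac{\rho_X(\ell+3)-\rho_X(\ell')}{\ell'-\ell}\ge\frac{cr_\ell}{q(r_{\ell'})}=:\delta .$$

We can therefore fix the centers so that $G=\{T_1\le Cr_\ell,\ T_2-T_1\ge\delta\}$ has probability at least $c$. Split $G$ into sets $G_j$ according to the nearest center. These sets are at mutual distance at least $\delta$, since the difference of the distances to two centers is 2-Lipschitz.

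The $\delta/2$-neighborhood of each $G_j$ lies in a ball of radius $Cr/K_1$. For $K_1$ large, Lemma 2 bounds its mass by $e^{-L(r)}$.

**Step 4. Assouad's lemma.** For a binary vector $z$, define

$$f_z(x)=a\sum_jz_j\Big(1-\frac{2\operatorname{dist}(x,G_j)}\delta\Big)_+,\qquad a=\frac12\min\Big\{\delta^\beta,\sqrt{e^{L(r)}/n}\Big\}.$$

At most one summand is nonzero at any point. So $f_z$ takes values in $[0,a]$ and is $2a/\delta$-Lipschitz, which implies $f_z\in\mathcal H^\beta$.

Changing one $z_j$ changes the law of the sample by Kullback–Leibler divergence at most $na^2e^{-L(r)}/2\le1/8$. Assouad's lemma gives $\mathcal R_n\gtrsim a^2P(G)$. This is the lower bound in (2) for any fixed $K\ge K_1K_2$.

**Step 5. Balancing.** Under Assumption 2, $q(Kr)\asymp q(r)\asymp q(r/K)$. On $(0,1]$, the function $(r/q(r))^{2\beta}$ is continuous and increasing, while $e^{L(r)}/n$ is continuous and decreasing. The two sides of (2) match where these functions cross. If they do not cross, then $\mathcal R_n\asymp1/n$, with the lower bound coming from constant functions. Thus

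$$\mathcal R_n\asymp\inf_{0<r\le1}\big\{(r/q(r))^{2\beta}+e^{L(r)}/n\big\}.$$

Substitute $m=\lceil2ke^{L(r)}\rceil$. Theorem 1(b) and (14) give (3). ∎

## 6 Discussion and Conclusion

The relation between covering and small balls with random centers was developed for Gaussian measures by Dereich (2003) and Dereich and Lifshits (2005). The tilting calculation in Appendix B is the standard one for random codebooks (Dembo and Kontoyiannis, 2002). Deriving small-ball bounds from slicing goes back to Dafnis and Paouris (2010). These tools concern the size of a neighborhood. Our contribution is uniform control of its derivative, which is what the dimension estimator measures. Identity (14) is a form of the classical recurrence for order statistics. Tempczyk et al. (2022) computed the scale dependence of a different, likelihood-based estimator at the center of an anisotropic Gaussian.

On the regression side, Bizeul and Klartag (2025) studied isotropic log-concave designs with subexponentially many samples. Adcock et al. (2025) and Liu (2026) studied minimax rates for Lipschitz operators when the principal coordinates are independent. We claim no priority for the particular rates in Section 4 under product designs. The point of Theorem 2 is that it needs no independence, allows any spectrum, and expresses the risk through a measurable quantity. The use of Harnack's inequality for spectral estimates follows Wang (2002). Step 3 of Section 5.2 is a form of padded random partition (see Mendel and Naor, 2007).

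Some condition such as Assumption 2 is necessary for (3). Take the uniform law on a segment, append $d'$ independent $N(0,1/d')$ coordinates, rescale to unit trace, and let $d'\to\infty$. The risk remains at least $cn^{-2\beta/(2\beta+1)}$. But all squared distances acquire the same additive constant, so $t_m\asymp1$ and $D_m\asymp m^2$ for fixed $k$. Such a noise floor inflates the measured dimension and breaks (3).

Three limitations remain. Theorem 1 gives monotonicity only up to a constant. The regression results require $\beta\le1$. The estimator in Theorem 2 uses $P$, and we do not show that a trained network attains its risk, although the lower bound applies to networks.

In conclusion, for log-concave data the growth of the measured dimension is a general law governed by the covariance spectrum. Averaging the measured curve gives the effective Minkowski dimension, and under a doubling condition the same curve determines the minimax risk.

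## References

- Adamczak, R., Latała, R., Litvak, A., Oleszkiewicz, K., Pajor, A. and Tomczak-Jaegermann, N. (2014). A short proof of Paouris' inequality. *Canad. Math. Bull.*
- Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chen, M., Jiang, H., Liao, W. and Zhao, T. (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Inf. Inference.*
- Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*
- Dafnis, N. and Paouris, G. (2010). Small ball probability estimates, $\psi_2$-behavior and the hyperplane conjecture. *J. Funct. Anal.*
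- Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory.*
- Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.*
- Dereich, S. and Lifshits, M. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*
- Eckmann, J.-P. and Ruelle, D. (1992). Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. *Physica D.*
- Guédon, O. (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika.*
- Havrilla, A. and Liao, W. (2024). Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS.*
- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*
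- Levina, E. and Bickel, P. (2004). Maximum likelihood estimation of intrinsic dimension. *NeurIPS.*
- Li, H. (2016). Dimension-free Harnack inequalities on $\mathrm{RCD}(K,\infty)$ spaces. *J. Theoret. Probab.*
- Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms.*
- MacKay, D. and Ghahramani, Z. (2005). Comments on "Maximum likelihood estimation of intrinsic dimension". Online note.
- Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*
- Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR.*
- Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.*
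- Penrose, M. and Yukich, J. (2013). Limit theory for point processes in manifolds. *Ann. Appl. Probab.*
- Pope, P., Zhu, C., Abdelkader, A., Goldblum, M. and Goldstein, T. (2021). The intrinsic dimension of images and its impact on learning. *ICLR.*
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged).*
- Schulte, R. and Rügamer, D. (2026). Rethinking intrinsic dimension estimation in neural representations. arXiv:2604.20276.
- Sharma, U. and Kaplan, J. (2022). Scaling laws from the data manifold dimension. *JMLR.*
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tempczyk, P., Michaluk, R., Garncarek, Ł., Spurek, P., Tabor, J. and Goliński, A. (2022). LIDL: Local intrinsic dimension estimation using approximate likelihood. arXiv:2206.14882.
- Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields.*
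- Wang, F.-Y. (2002). Functional inequalities and spectrum estimates: the infinite measure case. *J. Funct. Anal.*
- Zhang, Z., Chen, M., Wang, M., Liao, W. and Zhao, T. (2023). Effective Minkowski dimension of deep nonparametric regression: function approximation and statistical theories. arXiv:2306.14859.

## A Proof of Theorem 3

In this appendix, implied constants may depend on $A$ and $k$. Put $\ell=\log n$, $r=r_\ell\asymp t_n$, $q=q(r)\asymp D_n$ and $Z_i=\log(T_{k+1}(i)/T_1(i))$.

**Step 1. A moment bound.** We show that $\mathbb EZ_0^4\lesssim q^{-4}$.

For $j\le k+1$, the variables $|E_j-\ell|$ and $\log_+(1/E_j)$ have exponential tails, uniformly in $n$ and at a universal rate. By (4) and Lemma 2, so does $|\log(T_j/r)|$. Hence $\mathbb EZ_0^8\lesssim1$, which settles the case $q\le A$.

Suppose $q>A$. Then $q(2r)>1$, so $2r\le1$. With $h=q/(4A)$, (1) gives $r_{\ell-2h}\le2r$. Apply the cover of Lemma 1 at level $\ell-2h$, with $u=1$ and $\lambda=\lambda_0$. The cells of mass less than $e^{-(\ell-h)}$ have total mass at most $e^{-h}$. Together with (F4), this gives

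$$\mathbb P(\rho_X(\ell-h)>20\lambda_0r)\le e^{-h}+e^{-c\sqrt{q/A}}.$$

Outside an event of probability $O(q^{-8})$, we therefore have $\rho_X(\ell-h)\lesssim r$ and $|E_j-\ell|\le h/2$ for all $j\le k+1$. In that case convexity gives $T_{k+1}-T_1\lesssim(E_1-E_{k+1})r/h$, and Lemma 2 gives $T_1\gtrsim r$. So $Z_0\lesssim(E_1-E_{k+1})/q$. Cauchy–Schwarz handles the exceptional event.

**Step 2. The variance.** Let $N_i$ consist of $i$ and the indices of its $k$ nearest neighbors. Deleting point $l$ changes the sum $(n+1)/\hat D_n$ by at most $\sum_{i:\,l\in N_i}Z_i$. The Efron–Stein inequality gives

$$\operatorname{Var}(1/\hat D_n)\le\frac1{(n+1)^2}\sum_{i,i'}\mathbb E\big[Z_iZ_{i'}|N_i\cap N_{i'}|\big]\lesssim\frac1{q^2}\Big(\frac1n+\mathbb P(N_0\cap N_1\ne\emptyset)^{1/2}\Big).$$

If $N_0$ and $N_1$ intersect, then $|x_0-x_1|\le T_k(0)+T_k(1)$. Step 1 gives $\mathbb P(T_k>\sqrt r)\lesssim r^c$. Lemma 2 and (1) give $\mathbb P(|x_0-x_1|\le2\sqrt r)\lesssim\sqrt r$. Finally, $1/n\le r$ by (1). ∎

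## B Proof of Theorem 4 and the Examples

**Step 1. The deterministic curve.** For $v>0$, put $a_i=v\gamma_i/(1+v\gamma_i)$ and

$$D=\sum_ia_i(2-a_i),\qquad\Lambda=\frac12\sum_i\big[-\log(1-a_i)-a_i(1-a_i)\big],\qquad y=\sqrt{D/v}.$$

Differentiation gives

$$\frac{d\Lambda}{d\log v}=\frac12\sum_ia_i^2(3-2a_i),\qquad0\le\frac{dD}{d\log v}\le D,\qquad\frac{d\log y}{d\Lambda}=-\frac1D .\tag{16}$$

We regard $D$ and $y$ as functions of $\Lambda$, so that $D_n^*=D(\log n)$. Since $\Lambda\ge\frac12\sum_i\log_+(v\gamma_i)$, we have $D(\Lambda)\le2q(r_\Lambda)$.

Suppose $D>2A$. Then $w=1/v\le\gamma_1$, since otherwise $D\le2/\gamma_1=2q(1)\le2A$. Let $r$ correspond to $w$ in Definition 2. By Assumption 2, the level corresponding to $r/2$ is at least $w/(4A)$. So the eigenvalues below $w/(4A)$ sum to at most $r^2/4$, and therefore $\sum_ia_i^2\gtrsim D/A$. By (16),

$$0\le dD/d\Lambda\le C_A\qquad\text{whenever }D>2A.\tag{17}$$

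**Step 2. The random radius.** Write $X_i=\sqrt{\gamma_i}z_i$. Let $Y\sim P$ be independent of $X$, and put $U=v|Y-X|^2$. Then

$$\mathbb E_Ye^{-U/2}=\exp\Big(-\frac12\sum_i\big[-\log(1-a_i)+a_iz_i^2\big]\Big)=e^{-\Lambda-D/2+O_{\mathbb P}(\sqrt D)}.$$

Tilt the law of $Y$ by $e^{-U/2}$. Under the tilted law, $U$ has mean and variance

$$\sum_i\big[a_i+a_i(1-a_i)z_i^2\big]=D+O_{\mathbb P}(\sqrt D),\qquad\sum_i\big[2a_i^2+4a_i^2(1-a_i)z_i^2\big]=O_{\mathbb P}(D).$$

Put $\zeta=D^{2/3}$. Apply Markov's inequality under the original law and Chebyshev's inequality under the tilted law. With probability tending to one,

$$\mathbb P_Y(U\le D)\le e^{-\Lambda+\zeta},\qquad\mathbb P_Y(U\le D+\zeta)\ge e^{-\Lambda-\zeta}.$$

So $\rho_X(\Lambda-2\zeta)\ge y(\Lambda)$ and $\rho_X(\Lambda+\zeta)\le(1+o(1))y(\Lambda)$. Use these bounds at $\Lambda=\ell\pm3D(\ell)^{2/3}$. By (16) and (17),

$$\rho_X(\ell)/y(\ell)\to1\quad\text{in probability whenever }D(\ell)\to\infty.\tag{18}$$

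**Step 3. The slope.** Let $\ell=\log n$ and $D=D_n^*$, and fix a small $\delta>0$. Apply (18) at $\ell\pm\delta D$ and $\ell\pm2\delta D$. Convexity traps $\rho_X'$ between the two outer secants. Hence, with probability tending to one,

$$-(\log\rho_X)'=\frac{1+O_A(\delta)}D\qquad\text{on }[\ell-\delta D,\ell+\delta D].$$

Since $\delta$ is arbitrary and $E_j=\ell+O_{\mathbb P}(1)$,

$$\frac D{k-1}\sum_{j<k}\log\frac{T_k}{T_j}-\frac1{k-1}\sum_{j<k}(E_j-E_k)\to0\quad\text{in probability}.$$

The second term has a fixed law with mean 1. The first has bounded fourth moment, by Appendix A and $D\le2q(r_\ell)$. So $D/D_n\to1$.

Finally, $q(r_\ell)\to\infty$ forces $t_n\to0$ under Assumption 2. Theorem 3 completes the proof. ∎

**Verification of Assumption 2.** Suppose $\gamma_j\le B(i/j)^a\gamma_i$ for $i\le j$. Given $r\le1$ and its level $w$, let $j=1+\#\{i:\gamma_i>w\}$, so that $jw\le2r^2$. For an integer $M$ and $w'=w/(16M)$,

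$$\sum_i\min(\gamma_i,w')\le Mjw'+\frac{BM^{1-a}}{a-1}\,jw\le\frac{r^2}4$$

once $M$ is large in terms of $a$ and $B$. Hence $q(r/2)\le4Mq(r)$. Also $q(1)=1/\gamma_1\le B\sum_ii^{-a}$, which handles $r>1$.

**The table.** Let $j=\#\{i:\gamma_i>w\}$.

Under exponential decay, $L=\theta j^2/2+O(j)$, $q\asymp j$ and $r\asymp\sqrt j\,e^{-\theta j}$. Also $D\sim\log v/(2\theta)$ and $\Lambda\sim(\log v)^2/(8\theta)$.

Under polynomial decay, $L\asymp q\asymp j$ and $r\asymp j^{1/2-\omega}$. Riemann sums show that $D$ and $\Lambda$ are asymptotic to positive multiples of $v^{1/(2\omega)}$. The last identity in (16) then forces $\Lambda/D\to\omega-1/2$.

Substituting into Theorems 1, 2 and 4 gives the entries.

## C Proof of Theorem 5

Redefine $L(r)=-\log\mathbb P(\|X\|\le r)$ and $q=-dL/d\log r$. By Anderson's inequality, $R(\ell)=r_\ell$. The function $\log\mathbb P(\|X\|\le e^t)$ is concave in $t$ (Cordero-Erausquin et al., 2004), so $q$ is nonincreasing. By (F3), $L(Cr_1)\le1/2$, and hence $q\ge c$ on $(0,r_1]$. Also $r_1\asymp\mathbb E\|X\|=1$.

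The arguments in Section 5.1 for (a), for $t_n\asymp r_{\log(n/k)}$, and for (c) use only these properties, (F1), (F3) and (5). So it suffices to prove $g(\ell)\le\log r_\ell+C$ for $\ell\ge1$.

Change coordinates so that $X$ is standard Gaussian. Let $\mathcal K=\{\|x\|\le u\}$, and let $\Delta(x)$ be the Euclidean distance from $x$ to $\mathcal K$.

By Caffarelli (2000), the optimal transport map $T$ from $P$ to $P(\cdot\mid\mathcal K)$ is the 1-Lipschitz gradient of a convex function. By symmetry $T(0)=0$, so $\langle T(x),x\rangle\ge|T(x)|^2$. Therefore

$$\mathbb E\Delta(X)^2\le\mathbb E|X-T(X)|^2\le d-\mathbb E\big[|X|^2\mid X\in\mathcal K\big]=q(u).$$

The last equality follows by differentiating $P(e^t\mathcal K)$ at $t=0$.

The ball $B(x,2u)$ contains $h+\mathcal K$ for some $h$ with $|h|=\Delta(x)$. Symmetry and Jensen's inequality give $P(h+\mathcal K)\ge e^{-|h|^2/2}P(\mathcal K)$.

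Take $u=e^\lambda r_\ell\le r_1$ with $\lambda\ge0$, so that $\ell-L(u)\ge\lambda q(u)$. Gaussian concentration for the 1-Lipschitz function $\Delta$ gives

$$\mathbb P\big(\rho_X(\ell)>2e^\lambda r_\ell\big)\le\mathbb P\big(\Delta(X)^2>2\lambda q(u)\big)\le Ce^{-c\lambda}.$$

Integrate this over $0\le\lambda\le\log(r_1/r_\ell)$. The remaining part of $\mathbb E\log_+(\rho_X(\ell)/2r_\ell)$ is $\mathbb E\log_+(\rho_X(\ell)/2r_1)$. It is bounded because $\rho_X(\ell)\le\|X\|+r_1$. ∎
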